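\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\FF}{{\mathscr F}}
\newcommand{\HH}{{\mathscr H}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\ts}{\theta^\star}
\newcommand{\tc}{\theta^\circ}
\newcommand{\one}{{\bf 1}}

\title[Quasi-stationary workload with time-varying input]
{Quasi-stationary workload in a storage system\\
with time-varying light-tailed input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a storage system whose net input has independent increments, with
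a law that changes over time, conditioned on a long busy period. We assume
a Cram\'er condition and an absolutely continuous component, both uniformly
in time. Jumps may have both signs, and the time dependence need not be
periodic, ergodic or convergent. If the system is not overloaded in the long
run, we prove that the conditioned process converges to a Doob transform and
that its initial part becomes independent of the final workload. If the
system has been stable in the past, the final workload has a Yaglom limit as
the start, from any sufficiently high fixed level, recedes to $-\infty$. For
a stable system in a stationary ergodic environment this gives a quenched
product-form quasi-stationary law of $(Q(0),Q(t))$. The Wiener-Hopf
factorization is not available here. It is replaced by a Harnack inequality
and a uniqueness theorem for space-time harmonic functions.
\end{abstract}

\maketitle
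\tableofcontents

\section{Introduction}

Let a storage system be fed by a net input process $X$ with independent, but
not necessarily stationary, increments. Write $X(s,t):=X(t)-X(s)$. If the
system holds an amount $x$ at time $s$, its workload at time $t\ge s$ is
\[Q(t):=\max\Big\{x+X(s,t),\ \sup_{s\le r\le t}X(r,t)\Big\},\]
and the busy period ends at $T:=\inf\{t\ge s: Q(t)=0\}$. We ask what the
system looks like at the two ends of a long interval during which it has
stayed busy.

For L\'evy input and the stationary initial law $\pi$, this question was
posed by Mandjes, Palmowski and Rolski \cite{MPR}. They showed that
\begin{equation}\label{eq:mpr}
\lim_{t\to\infty}\PP_\pi(Q(0)\in\dd x,\,Q(t)\in\dd y\,|\,T>t)
=\mu_L(\dd x)\,\mu_R(\dd y),
\end{equation}
assuming one-sided jumps, a Cram\'er condition, and an analytic continuation
property of a Laplace transform. In applications, arrival rates and service
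speeds change with time, and periods of overload alternate with periods of
recovery. The transform used in \cite{MPR} then has no counterpart. The
purpose of this paper is to show that the structure \eqref{eq:mpr} persists.

\medskip

For stationary increments the subject is well developed; see Iglehart
\cite{Ig} and Bertoin and Doney \cite{BD} for random walks, Kyprianou and
Palmowski \cite{KP} and Denisov and Shneer \cite{DS} for L\'evy processes,
and Palmowski and Vlasiou \cite{PV} for the speed of convergence in
\eqref{eq:mpr}. Bean, O'Reilly and Palmowski \cite{BOP} treat
Markov-modulated fluid input. They average over the environment, so their
model is again homogeneous in time.

Much less is known without homogeneity. The general results of Champagnat
and Villemonais \cite{CV} and of Bansaye, Cloez and Gabriel \cite{BCG} use
Doeblin-type conditions, under which the conditioned process mixes. Here the
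process conditioned to survive forever is transient. Iba \cite{Iba} studies
chains that are asymptotically homogeneous. On the half-line, Denisov,
Sakhanenko and Wachtel \cite{DSW} obtain exact asymptotics for centered,
non-identically distributed steps and boundaries that are negligible on the
diffusive scale. Hong and Liang \cite{HL} construct a harmonic function for
walks that are centered given a random environment. Once the centering
itself fluctuates on the diffusive scale the picture changes: Mallein and
Mi{\l}o\'s \cite{MM} show that a walk stays above a quenched random wall
with probability $n^{-\gamma+o(1)}$, where $\gamma>1/2$ depends on the
disorder. There is thus no universal asymptotic formula from which
conditional limits could be read off.

\medskip

We work under three assumptions, stated in Section \ref{sec:prel}. They
require exponential moments in an interval of parameters, two parameters in
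this interval that tilt the drift to be negative and positive respectively,
and an absolutely continuous component. All three are uniform in time, and
nothing else is asked of the time dependence. Our contribution is as follows.
\begin{itemize}
\item If the system is not overloaded in the long run, then ratios of
survival probabilities converge. For initial laws with a suitable
exponential moment, the conditioned process converges to a Doob transform,
and its initial part is asymptotically independent of $Q(t)$
(Theorem \ref{thm:left}). This covers the critical case, and conditioning to
stay above moving boundaries that are neither monotone, convex, nor small on
the diffusive scale.
\item If the system has been stable in the past, then the conditional law of
$Q(t)$ converges as the starting time tends to $-\infty$. The limit is the
same for all sufficiently high initial levels (Theorem \ref{thm:right}).
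\item For a stable system in a stationary ergodic environment, a quenched
version of \eqref{eq:mpr} holds, with no mixing assumption
(Theorem \ref{thm:erg}).
\end{itemize}
The limits are in general not explicit. We obtain no rates of convergence,
and for $\PP_\pi(T>t)$ itself we only identify the exponential decay rate.

All three results come from one uniqueness theorem for space-time harmonic
functions (Theorem \ref{thm:unique}). Its proof compares two independent
conditioned paths at the moment they cross. This idea goes back to Karlin
and McGregor \cite{KM}. For diffusions and birth-death processes crossing
paths must meet, and survival ratios are then monotone in $t$. The
difficulty here is that paths can jump over each other. Kesten \cite{Ke}
proved a ratio limit theorem for time-homogeneous chains with bounded jumps.
We control the overshoot by an estimate in the spirit of Lorden \cite{Lo},
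and we use translates of a harmonic function as in the Choquet-Deny theorem
\cite{CD}.

\medskip

Section \ref{sec:prel} contains the assumptions and a Harnack inequality.
Section \ref{sec:unique} proves the uniqueness theorem and the resulting
ratio limit theorem. Section \ref{sec:qsd} derives the quasi-stationary
distributions. Section \ref{sec:ex} gives examples, and shows that neither
the second nor the third assumption can be dropped.

\section{Preliminaries}\label{sec:prel}

\subsection{The input process}
Throughout, $X=(X(t))_{t\in\RR}$ has independent increments and c\`adl\`ag
paths, and is continuous in probability. The letters $k,n$ denote integers,
and $c,C$ denote positive constants that may change from line to line. Put
\[\xi_k:=X(k,k+1),\qquad \Lambda_{s,t}(\theta):=\log\EE e^{\theta X(s,t)},
\qquad \psi_k:=\Lambda_{k,k+1}.\]
The following assumptions are in force in Sections
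\ref{sec:prel}--\ref{sec:qsd}.

\smallskip
\noindent{\bf [A1]} There is an open interval $I$ such that
$\sup\{|\Lambda_{s,t}(\theta)|:\theta\in I,\ 0\le t-s\le1\}<\infty$.

\noindent{\bf [A2]} There are $\theta_-<\theta_+$ in $I$ such that
$\sup_k\psi_k'(\theta_-)<0<\inf_k\psi_k'(\theta_+)$.

\noindent{\bf [A3]} There are $p,l>0$ and a bounded sequence $(z_k)$ such
that $\PP(\xi_k\in\dd z)\ge p\,\dd z$ on $B_k:=[z_k,z_k+l]$.
\smallskip

\noindent The unit of time can be chosen freely, and $I$ need not contain
$0$. By [A1] and [A3], on compact subsets of $I$,
\begin{equation}\label{eq:var}
|\Lambda'_{s,t}|+\Lambda''_{s,t}\le C(1+t-s),\qquad \psi_k''\ge c .
\end{equation}

{\it Critical parameters.} Define $\ts$ and $\tc$ by
\[\liminf_{t\to\infty}\frac{\Lambda'_{0,t}(\ts)}t=0,\qquad
\limsup_{t\to\infty}\frac{\Lambda'_{-t,0}(\tc)}t=0 .\]
By \eqref{eq:var} both left-hand sides are continuous and strictly
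increasing in the parameter, so by [A2] each equation has exactly one
solution. For a L\'evy process, both are the minimizer of the Laplace
exponent. If $0\in I$, then $\ts\ge0$ means $\liminf\EE X(0,t)/t\le0$, and
$\tc>0$ means $\limsup\EE X(-t,0)/t<0$. The conditions $\ts\ge0$ and $\tc>0$
are what we call `not overloaded in the long run' and `stable in the past'.

We fix $\ve>0$ so small that $I_0:=[\theta_--2\ve,\theta_++2\ve]\subset I$
and
\[\psi_k'(\theta_-+3\ve)\le0\le\psi_k'(\theta_+-3\ve)\quad\text{for all }k.\]
Then $\ts,\tc\in[\theta_-+3\ve,\theta_+-3\ve]$. Put $\gamma:=\theta_+-\ve$.

\medskip
{\it Killed process.} Under $\PP_{x,s}$ let $Y(t):=x+X(s,t)$ and
$Y_k:=Y(k)$. Then $T=\inf\{t\ge s:Y(t)\le0\}$, and $Q=Y$ before $T$. Let
$\FF_t$ be generated by the path up to time $t$, and define
\[U_{s,t}f(x):=\EE_{x,s}[f(Y(t));T>t].\]
Functions of the workload are set to $0$ on $(-\infty,0]$, and
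$e_\lambda(y):=e^{\lambda y}$ for $y>0$. `Increasing' always means
nondecreasing, and for a function of space and time it refers to the space
variable.

\medskip
{\it Exponential change of measure.} For $\lambda\in I$, let $\PP^\lambda$
have density $\exp(\lambda X(s,t)-\Lambda_{s,t}(\lambda))$ with respect to
$\PP$ on the increments in $[s,t]$. Under $\PP^\lambda$ the process again
satisfies [A1--A3], with $I,\theta_\pm,\ts,\tc$ lowered by $\lambda$, and
\begin{equation}\label{eq:tilt}
U_{s,t}(e_\lambda f)(x)=e^{\lambda x+\Lambda_{s,t}(\lambda)}\,
U^\lambda_{s,t}f(x).
\end{equation}
The mean and variance of $X(s,t)$ become $\Lambda'_{s,t}(\lambda)$ and
$\Lambda''_{s,t}(\lambda)$. By \eqref{eq:var} and Kolmogorov's inequality,
\begin{equation}\label{eq:kol}
\lim_{z\to\infty}\ \sup_{s\in\RR,\,\lambda\in I_0}
\PP^\lambda\Big(\sup_{s\le r\le s+n}|X(s,r)|\ge z\Big)=0
\quad\text{for each }n.
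\end{equation}
Fix $L$ such that this probability is at most $1/2$ for $n=4$ and $z=L$.

\medskip
{\it Dual process.} The process $\hat X(t):=X((-t)-)$ has
$\hat\Lambda_{s,t}(\theta)=\Lambda_{-t,-s}(-\theta)$. It satisfies [A1--A3]
with $\hat\theta_\pm=-\theta_\mp$ and the same $\ve$, and
$\hat\theta^\star=-\tc$. The substitution $y=x+X(s,t)$ gives, for $f,g\ge0$,
\begin{equation}\label{eq:dual}
\int_0^\infty g(x)\,U_{s,t}f(x)\,\dd x
=\int_0^\infty f(y)\,\hat U_{-t,-s}\,g(y)\,\dd y .
\end{equation}

{\it Harmonic functions.} A finite function $u(x,s)\ge0$ is {\it harmonic}
if $u(\cdot,s)=U_{s,r}u(\cdot,r)$ for all $s\le r$. It is {\it harmonic up
to time $t$} if this holds for $s\le r\le t$. When $u(x,s)>0$, the Doob
transform $\PP^u_{x,s}$ is the law with density
$u(Y(r),r)\one_{\{T>r\}}/u(x,s)$ on $\FF_r$. If $u$ is harmonic and
increasing and $a>0$, then
\begin{equation}\label{eq:shift}
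u(x+a,s)\,\PP^u_{x+a,s}(Y-a\in\cdot\,)\ \ge\ u(x,s)\,\PP^u_{x,s}(Y\in\cdot\,).
\end{equation}
This is clear on each $\FF_r$, and extends by the monotone class theorem.
In the same way, $u\le v$ implies $u(x,s)\PP^u_{x,s}\le v(x,s)\PP^v_{x,s}$
for harmonic $u,v$.

\subsection{A Harnack inequality}\label{sec:har}
In this subsection we assume
\begin{equation}\label{eq:norm}
\theta_-\le0\le\theta_+-3\ve,
\end{equation}
which can always be arranged by a change of measure. For $t<\infty$, let
$\HH_t$ consist of the functions $u(x,s)=U_{s,t}f(x)$, with $f$ increasing
and $1\le f\le2$ on $(0,\infty)$. Let $\HH_\infty$ consist of the increasing
harmonic functions $u$ such that
\begin{equation}\label{eq:slow}
\limsup_{n\to\infty}\frac{Y_n-\Lambda'_{s,n}(\ts)}{n}\le0
\qquad\PP^u_{x,s}\text{-a.s., whenever }u(x,s)>0 .
\end{equation}

\begin{lemma}\label{lem:har}
Let $\theta\in[0,\theta_+]$, $\delta\in(0,\ve]$ and $A\ge0$. There are
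constants $K',C'$ with the following property. If
$\Lambda'_{s,r}(\theta)\ge-A$ for all $r\ge s$, and $u\in\HH_t$ for some
$t\in[s,\infty]$, then
\[u(x+a,s)\le C'e^{(\theta+2\delta)a}\,u(x,s),\qquad x\ge K',\ a\ge0 .\]
\end{lemma}

\begin{proof}
We construct a curve such that staying above it is much less likely than
being above it at a single time.

If $t-s\le4$, then $1/2\le u(x,s)\le2$ for $x\ge L$, and we are done.
Otherwise choose a grid $s=r_0<r_1<\cdots$ with gaps in $[2,4]$. If
$t<\infty$ it ends at $r_N=t$. If $t=\infty$ it is infinite and
$r_1,r_2,\ldots$ are integers. Put $S_n:=X(s,r_n)$,
$\phi_k:=\Lambda_{r_k,r_{k+1}}$ and
\[\vt_k:=\theta+\delta+\delta(k+1)^{-1/8},\qquad
m_n:=\sum_{k<n}\phi_k'(\vt_k),\qquad
J_n:=\sum_{k<n}\big(\vt_k\phi'_k(\vt_k)-\phi_k(\vt_k)\big).\]
By \eqref{eq:var}, $c\le\phi_k''\le C$ on $I_0$ and $|J_n-J_{n-1}|\le C$.

{\it Lower bound.} Given $n\ge1$, let
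$\bar\vt\in[\theta+\delta,\theta+2\delta]$ solve
$\Lambda'_{s,r_n}(\bar\vt)=m_n$. Under $\PP^{\bar\vt}$ the process
$\exp(-\delta X(s,r)+\Lambda_{s,r}(\bar\vt)-\Lambda_{s,r}(\bar\vt-\delta))$
is a martingale of mean one. By convexity it is at least
$\exp(-\delta X(s,r)-\delta A)$. Hence
\begin{equation}\label{eq:surv}
\PP^{\bar\vt}\Big(\inf_{r\ge s}X(s,r)\le-K'\Big)\le e^{\delta(A-K')}.
\end{equation}
Together with Chebyshev's inequality, this gives $K'\ge L$ and $W$ such that
\[E_n:=\Big\{\inf_{s\le r\le r_n}X(s,r)>-K',\ |S_n-m_n|\le W\sqrt n\Big\}\]
has $\PP^{\bar\vt}$-probability at least $1/2$ for every $n$. Moreover,
\begin{align*}
\Lambda_{s,r_n}(\bar\vt)-\bar\vt m_n+J_n
&=\sum_{k<n}\big(\phi_k(\bar\vt)-\phi_k(\vt_k)
-(\bar\vt-\vt_k)\phi_k'(\vt_k)\big)\\
&\ge c\sum_{k<n}(\bar\vt-\vt_k)^2\ \ge\ cn^{3/4}-C,
\end{align*}
because for large $n$ the $\vt_k$ with $k\le n/4$ exceed those with
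$k\ge n/2$ by at least $cn^{-1/8}$. Therefore
\begin{equation}\label{eq:low}
\PP(E_n)\ge c\exp\big(-J_n+cn^{3/4}-C\sqrt n\big).
\end{equation}
Put $b_n:=m_n-W\sqrt n$. Since $u$ is harmonic and increasing,
\begin{equation}\label{eq:low2}
u(x,s)\ge\PP(E_n)\,u(x+b_n,r_n),\qquad x\ge K'.
\end{equation}

{\it Upper bound.} Let $\sigma:=\min\{n\ge1:a+S_n\le b_n\}$. The $\vt_k$ are
positive and decreasing. So $\sum_{k<n}\vt_k(S_{k+1}-S_k)$ is a linear
combination of $S_1,\dots,S_n$ with nonnegative coefficients that add up to
$\vt_0=\theta+2\delta$. On $\{\sigma>n\}$ it is therefore at least
$\sum_{k<n}\vt_k\phi_k'(\vt_k)-\vt_0(a+W\sqrt n)$. Markov's inequality gives
$\PP(\sigma>n)\le\exp(\vt_0a-J_n+C\sqrt n)$, and by \eqref{eq:low},
\begin{equation}\label{eq:sum}
\sum_{n\ge1}\frac{\PP(\sigma>n-1)}{\PP(E_n)}\le Ce^{\vt_0a}.
\end{equation}
Stopping the process started at $x+a$ at time $r_{\sigma\wedge N}$, we get
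\[u(x+a,s)\le\sum_{n=1}^N\PP(\sigma>n-1)\,u(x+b_n,r_n)
+\EE_{x+a,s}[u(Y(r_N),r_N);T>r_N,\sigma>N].\]
By \eqref{eq:low2} and \eqref{eq:sum} the sum is at most
$Ce^{\vt_0a}u(x,s)$. If $t<\infty$, the last term is at most
$2\PP(\sigma>N)$, while $u(x,s)\ge\PP(E_N)$, so \eqref{eq:sum} applies
again. If $t=\infty$, the last term equals
$u(x+a,s)\PP^u_{x+a,s}(\sigma>N)$. The hypothesis forces $\theta\ge\ts$, so
$b_n\ge\Lambda'_{s,r_n}(\ts)+cn-W\sqrt n$. By \eqref{eq:slow} the last term
tends to $0$ as $N\to\infty$.
\end{proof}

For $\theta=\theta_+-3\ve$, one value of $A$ works for all $s$. Taking
$\delta=\ve$, we find $K\ge L$ such that
\begin{equation}\tag{H}
u(y,s)\le Ce^{\gamma(y-x)^+}u(x,s),\qquad x\ge K,\ y\in\RR,
\end{equation}
for all $u\in\HH_t$ and $s\le t\le\infty$. The constant $K$ depends only on
$L,A,\ve$. We fix one $K$ that serves for all tilts of $X$ and of $\hat X$
satisfying \eqref{eq:norm}. If $\ts\ge0$, the lemma also applies to every
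$\theta\in(\ts,\theta_+]$, with $A$ depending on $s$. Combined with (H),
this gives for every $\delta>0$
\begin{equation}\tag{G}
u(y,s)\le C_{s,\delta}\,e^{(\ts+\delta)y}\,u(K,s),\qquad y>0,
\end{equation}
with a constant that does not depend on $u$ or $t$.

\begin{lemma}\label{lem:steps}
Let $u$ be increasing and harmonic up to time $t\le\infty$, and satisfy
{\rm (H)}. The following hold at all times up to $t$, with constants that
depend on $u$ only through the constant in {\rm (H)}.
\begin{itemize}
\item[(a)] $c\,u(x,r)\le u(x,s)\le Cu(x,r)$ for $x\ge K$ and $0\le r-s\le1$.
In particular, if $u\ne0$ then $u(x,s)>0$ for all $x\ge K$ and all $s$.
\item[(b)] $\EE^u[e^{2\ve|\xi_k|}\,|\,\FF_k]\le C$ on $\{Y_k\ge K\}$.
\item[(c)] For each $\beta>0$ there are $K_\beta,c_\beta>0$ such that, on
$\{Y_k\ge K_\beta\}$, the conditional law of $\xi_k$ under $\PP^u$ gives mass
at least $c_\beta$ to every Borel subset of $B_k$ of measure at least
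$\beta$.
\item[(d)] For each $R>0$ there are $a,N,C_R$ such that
\[\sum_{s\le k\le t-N}\PP^u_{x,s}(Y_k\le R)\le C_R\,\frac{u(x+a,s)}{u(x,s)}.\]
In particular, if $t=\infty$ then $Y_k\to\infty$ a.s.\ under $\PP^u_{x,s}$.
\end{itemize}
\end{lemma}

\begin{proof}
By (H), $u(x,s)\le Cu(x,r)\EE e^{\gamma X(s,r)^+}$ and
$Cu(x,s)\ge u(x+L,s)\ge u(x,r)/2$. This is (a).

Given $Y_k=y\ge K$, the path on $[k,k+1]$ has density
$u(y+\xi_k,k+1)\one_{\{T>k+1\}}/u(y,k)$ with respect to $\PP$. By (H) and
(a) this is at most $Ce^{\gamma\xi_k^+}$, which gives (b). For large $y$ it
is at least $c$ on $\{\xi_k\in B_k,T>k+1\}$. Now (c) follows from [A3] and
\eqref{eq:kol}.

For (d), consider
$E_k:=\{X(k,k+N)\le-R,\ \inf_{k\le r\le k+N}X(k,r)\ge K-a\}$. By [A2],
\eqref{eq:var} and \eqref{eq:kol}, we can choose $N$ and then $a$ such that
$\PP^{\theta_-}(E_k)\ge1/2$ for all $k$. As $X(k,k+N)$ is bounded on $E_k$,
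also $\PP(E_k)\ge c$. Put $\alpha_k:=\EE_{x,s}[u(Y_k+a,k);T>k]\le u(x+a,s)$.
On $\{T>k,\,Y_k\le R\}\cap E_k$ the path $Y$ is killed by time $k+N$, while
$Y+a$ stays above $K$ on $[k,k+N]$. Harmonicity at $(Y_k+a,k)$, followed by
(a) and (H), gives
\[\alpha_k-\alpha_{k+N}\ge c\,u(K,k+N)\,\PP_{x,s}(T>k,Y_k\le R)
\ge c\,u(x,s)\,\PP^u_{x,s}(Y_k\le R).\]
Summing over $k$ completes the proof.
\end{proof}

\section{Uniqueness of the harmonic function}\label{sec:unique}

The following theorem plays the role that the explicit transform has in
\cite{MPR}.

\begin{theorem}\label{thm:unique}
Assume {\rm [A1--A3]} and $\theta_-\le0\le\ts$. Then any two nonzero
elements of $\HH_\infty$ are proportional.
\end{theorem}

We first show that, seen from its own path, such a function looks like
$e^{\ts z}$.

\begin{lemma}\label{lem:tilt}
Let $\theta_-\le0\le\ts$, and let $u$ be increasing and harmonic and satisfy
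{\rm (H)} and {\rm (G)}. Whenever $u(x,s)>0$, we have $\PP^u_{x,s}$-a.s.
\begin{equation}\label{eq:lln}
Y_n=\Lambda'_{s,n}(\ts)+o(n),\qquad
\EE^u[e^{-\ve\xi_n}\,|\,\FF_n]=\EE^{\ts}e^{-\ve\xi_n}+o(1).
\end{equation}
In particular $u\in\HH_\infty$. Moreover, for all $x,s\in\RR$ and $a>0$,
\begin{gather}
\lim_{n\to\infty}\EE_{x,s}[u(Y_n+a,n);T>n]=e^{\ts a}u(x,s),\label{eq:Ta}\\
u(x+a,s)-e^{\ts a}u(x,s)=\EE_{x,s}[u(Y(T)+a,T);T<\infty].\label{eq:riesz}
\end{gather}
Consequently $e^{-\ts x}u(x,s)$ is increasing.
\end{lemma}

\begin{proof}
{\it Step 1: the local shape of $u$.} Work under $\PP^u_{x,s}$, where
$Y_k\to\infty$ by Lemma \ref{lem:steps}(d). Put
$M_k^z:=u(Y_k+z,k)/u(Y_k,k)$. Raising a surviving path keeps it alive. Hence
$M^z_k$ is a nonnegative supermartingale for $z\ge0$, and a submartingale
with values in $[0,1]$ for $z<0$. So a.s.\ $M_k^z\to M^z<\infty$ for all
rational $z$. By the conditional Borel-Cantelli lemma, also
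$\PP^u(|M^z_{k+1}-M^z_k|>\delta\,|\,\FF_k)\to0$ for all $\delta>0$. Fix a
path with these properties, and put
\[\varphi_k(y):=\frac{u(Y_k+z_k+y,k+1)}{u(Y_k+z_k,k+1)}.\]
If $\xi_k=z_k+y$, then $M^z_{k+1}=\varphi_k(y+z)/\varphi_k(y)$. By Lemma
\ref{lem:steps}(c), this ratio converges to $M^z$ in Lebesgue measure on
$y\in[0,l]$.

By (H) and Helly's theorem, every subsequence of $(\varphi_k)$ has a further
subsequence that converges pointwise to a positive increasing function
$\varphi$ with $\varphi(0)=1$. For almost every $y\in[0,l]$,
\begin{equation}\label{eq:cauchy}
\varphi(y+z)=M^z\varphi(y)\quad\text{for all rational }z .
\end{equation}
For rational $z'$ with $|z'|<l$, apply this at two admissible points $y$ and
$y+z'$. We get $M^{z+z'}=M^zM^{z'}$. Thus $M^z=e^{\Theta z}$, where
$\Theta:=\log M^1$ lies in $[0,\gamma]$ by (H). By \eqref{eq:cauchy} and
monotonicity, $\varphi(y)=e^{\Theta y}$ for all $y$. Since $(z_k)$ is
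bounded and all the functions are monotone, we conclude that
\begin{equation}\label{eq:shape}
M_k^z\to e^{\Theta z},\qquad
G_k(z):=\frac{u(Y_k+z,k+1)}{u(Y_k,k+1)}\to e^{\Theta z},
\end{equation}
locally uniformly in $z\in\RR$.

{\it Step 2: $\Theta=\ts$.} Given $\FF_k$, the next step has the law $\PP$
weighted by $G_k(\xi_k)\one_{\{T>k+1\}}$ and normalized. We have
$G_k(z)\le Ce^{\gamma z^+}$, and the $\PP$-probability of killing in this
step tends to $0$ by \eqref{eq:kol}. Assumption [A1] supplies uniform
integrability, so \eqref{eq:shape} gives
\[\EE^u[g(\xi_k)\,|\,\FF_k]=\EE^{\theta}g(\xi_k)\big|_{\theta=\Theta}+o(1)
\quad\text{for }g(z)=z\text{ and }g(z)=e^{-\ve z}.\]
By Lemma \ref{lem:steps}(b), the martingale differences
$\one_{\{Y_k\ge K\}}(\xi_k-\EE^u[\xi_k|\FF_k])$ are bounded in $L^2$. The
strong law for martingales gives $Y_n=\Lambda'_{s,n}(\Theta)+o(n)$. As
$Y_n>0$, the definition of $\ts$ forces $\Theta\ge\ts$. On the other hand,
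Fatou's lemma and (G) give
\[\EE^u_{x,s}e^{\Theta a}\le u(x+a,s)/u(x,s)\le C_{x,s,\delta}\,
e^{(\ts+\delta)a}\quad\text{for all }a,\delta>0.\]
So $\Theta\le\ts$ a.s., and \eqref{eq:lln} is proved.

{\it Step 3: the identities.} Split the expectation in \eqref{eq:Ta}
according to whether $Y_n\ge K$. By (H), \eqref{eq:shape} and bounded
convergence, the part with $Y_n\ge K$ tends to $e^{\ts a}u(x,s)$. (If
$u(x,s)=0$, this part vanishes by (H).) The other part is at most
$u(x+a,s)\PP^u_{x+a,s}(Y_n<K+a)$, which tends to $0$. This proves
\eqref{eq:Ta}. Since $Y+a>0$ before $T$, the strong Markov property gives
\[u(x+a,s)=\EE_{x,s}[u(Y_n+a,n);T>n]+\EE_{x,s}[u(Y(T)+a,T);T\le n].\]
Letting $n\to\infty$ gives \eqref{eq:riesz}. For $x\le0$ we have $T=s$, and
both identities are trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
All elements of $\HH_\infty$ satisfy (H) and (G), so Lemmas \ref{lem:steps}
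and \ref{lem:tilt} apply to them. Suppose that $g_1,g_2\in\HH_\infty$ are
nonzero and not proportional. After multiplying $g_2$ by a positive
constant, $d:=g_1-g_2$ takes both signs.

\smallskip
{\it Step 1: two mutually singular elements.} By Jensen's inequality the
limits
\[u(\cdot,s):=\lim_nU_{s,n}d^+(\cdot,n),\qquad
v(\cdot,s):=\lim_nU_{s,n}d^-(\cdot,n)\]
are monotone. They are harmonic, with $d^+\le u\le g_1$, $d^-\le v\le g_2$
and $u-v=d$. For $a>0$ put $\Delta(y,n):=g_2(y+a,n)-e^{\ts a}g_2(y,n)$. By
Lemma \ref{lem:tilt} we have $\Delta\ge0$, $U_{s,n}\Delta(\cdot,n)\to0$ and
$d^+(y+a,n)\ge d^+(y,n)-\Delta(y,n)$. Hence $u(x+a,s)\ge u(x,s)$, and
likewise for $v$. Property \eqref{eq:slow} is inherited from $g_1$ and
$g_2$. So $u$ and $v$ are nonzero elements of $\HH_\infty$.

Let $Y$ and $Z$ be independent, with laws $\PP^u_{K,0}$ and $\PP^v_{K,0}$.
Since $\min(u,v)=u-d^+$, we have $U_{0,n}\min(u,v)(\cdot,n)\to0$. The
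nonnegative supermartingales $(u/v)(Z_n,n)$ and $(v/u)(Y_n,n)$ therefore
tend to $0$ in probability, and hence
\begin{equation}\label{eq:sing}
(u/v)(Z_n,n)\to0,\qquad (v/u)(Y_n,n)\to0\qquad\text{a.s.}
\end{equation}
Both paths tend to infinity, so (H) and \eqref{eq:sing} force
$|Y_n-Z_n|\to\infty$. Exchanging $u$ and $v$ if necessary, we may assume that
$\limsup(Y_n-Z_n)=\infty$ with positive probability.

\smallskip
{\it Step 2: an element whose paths overtake $Z$.} For $\kappa>0$, let $F$
be the set of paths $y$ such that
\[\PP\big(\limsup_n\,(y_n-Z_n)=\infty\big)\ge\kappa .\]
Choose $\kappa$ with $\PP^u_{K,0}(F)>0$, and put
$w(x,s):=u(x,s)\PP^u_{x,s}(F)$. Membership of $F$ does not depend on an
initial part of the path, so $w$ is harmonic and
$\PP^w_{x,s}=\PP^u_{x,s}(\,\cdot\,|F)$. Adding a constant to the path does
not affect it either, so $w$ is increasing by \eqref{eq:shift}. Thus
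$w\in\HH_\infty$, $0\ne w\le u$, and $\PP^w_{x,s}(F)=1$ from {\it every}
point with $w(x,s)>0$.

\smallskip
{\it Step 3: $w$ is negligible against $v$ near the boundary.} We claim that
\begin{equation}\label{eq:bdry}
\varrho(s):=\sup_{r\ge s}\frac{w(K,r)}{v(K,r)}\to0\qquad(s\to\infty).
\end{equation}
The reason is that a $w$-path started late near the boundary has a fixed
chance of overtaking $Z$, and must then pass close to $Z$.

Put $\chi_n^\pm:=\EE^{\ts}e^{\pm\ve\xi_n}$. These numbers are bounded away
from $0$ and $\infty$, and $\inf_n\chi_n^+\chi_n^->1$ because
$\psi_n''\ge c$. Choose $q\in(0,1)$ and $b>0$ with
$q^2\chi_n^+\chi_n^-\ge1+b$ for all $n$. The function
$z\mapsto e^{-\ts z}w(y+z,n+1)$ is increasing on $\RR$, so under $\PP^{\ts}$
its value at $\xi_n$ is nonnegatively correlated with $e^{\ve\xi_n}$. This
means that
\[\EE[e^{\ve\xi_n}w(y+\xi_n,n+1)]\ge\chi_n^+\,\EE[w(y+\xi_n,n+1)]
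\ge\chi_n^+\,w(y,n).\]
By (H), [A1] and \eqref{eq:kol}, paths killed during the step contribute
$o(1)\,w(y,n)$ to the left-hand side as $y\to\infty$, uniformly in $n$. So
there is $K_1\ge K$ such that
\begin{equation}\label{eq:up}
\EE^w[e^{\ve\xi_n}\,|\,\FF_n]\ge q\chi_n^+\quad\text{on }\{Y_n\ge K_1\}.
\end{equation}

From now on let $Y$ have law $\PP^w_{K+K_1,k}$ with $k\ge0$, independently
of $Z$, and put $D_n:=Z_n-Y_n$. By \eqref{eq:shift} and (H), the law of
$Y-K_1$ dominates $c\,\PP^w_{K,k}$. Step 2 therefore gives $\kappa'>0$, not
depending on $k$, with
\begin{equation}\label{eq:cross}
\PP\big(Y_n>K_1\text{ for all }n\ge k,\ \liminf_n D_n=-\infty\big)
\ge4\kappa'.
\end{equation}
Fix $\delta>0$. Call $n$ {\it good} if
\[Z_n\ge K,\qquad \EE[e^{-\ve(Z_{n+1}-Z_n)}\,|\,Z_n]\ge q\chi_n^-,\qquad
(u/v)(Z_n,n)\le\delta .\]
By \eqref{eq:lln} and \eqref{eq:sing}, a.s.\ all large $n$ are good. For
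$R>0$, let $\sigma$ be the first $n\ge k$ such that $D_n\le R$, or
$Y_n<K_1$, or $n$ is not good.

Put $V_n:=e^{-\ve D_n}$, and let $\mathscr G_n$ be the joint filtration. On
$\{\sigma>n\}$, \eqref{eq:up} and Lemma \ref{lem:steps}(b) give
\[\EE[V_{n+1}\,|\,\mathscr G_n]\ge(1+b)V_n,\qquad
\EE[V_{n+1};D_{n+1}<-R\,|\,\mathscr G_n]\le\tau_RV_n,\]
where $\tau_R:=Ce^{-2\ve R}$. For the second bound, note that $D_{n+1}<-R$
requires $D_{n+1}-D_n<-2R$. Let
$\Sigma_N:=\EE\sum_{k\le n<\sigma\wedge N}V_n$, which is finite. Summing the
first bound and then using the second,
\[b\,\Sigma_N\le\EE[V_{\sigma\wedge N};\sigma>k]\le e^{\ve R}+\tau_R\Sigma_N.\]
Choose $R$, independently of $k$ and $\delta$, such that
$2\tau_R/b\le\kappa'$. Then $\Sigma_N\le2e^{\ve R}/b$, and
\begin{equation}\label{eq:leap}
\PP(k<\sigma<\infty,\ D_\sigma<-R)\le e^{-\ve R}\,\tau_R\,\sup_N\Sigma_N
\le\kappa'.
\end{equation}

For large $k$, with probability at least $1-\kappa'$, all $n\ge k$ are good
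and $D_k>R$. Combine this with \eqref{eq:cross} and \eqref{eq:leap}. With
probability at least $2\kappa'$, the time $\sigma$ is finite and good,
$Y_\sigma\ge K_1$, and $|D_\sigma|\le R$. On this event (H) gives
\[(w/v)(Y_\sigma,\sigma)\le(u/v)(Y_\sigma,\sigma)
\le C_R\,(u/v)(Z_\sigma,\sigma)\le C_R\,\delta .\]
But $(v/w)(Y_n,n)$ is a nonnegative supermartingale, so the maximal
inequality gives
\[2\kappa'\le C_R\,\delta\,(v/w)(K+K_1,k).\]
As $\delta$ is arbitrary, $(w/v)(K+K_1,k)\to0$. Now (H) and Lemma
\ref{lem:steps}(a) give \eqref{eq:bdry}.

\smallskip
{\it Step 4: boundary values control the function.} For $y\le0$ and $r\ge s$
we have $w(y+K,r)\le\varrho(s)\,v(y+2K,r)$. Indeed, the left-hand side is at
most $w(K,r)$, and it vanishes unless $y+2K>K$. Apply \eqref{eq:riesz} to
$w$ with $a=K$ and to $v$ with $a=2K$. With
$\tilde w(x):=e^{-\ts x}w(x,s)$ and $\tilde v(x):=e^{-\ts x}v(x,s)$, we get
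\[\tilde w(x+K)-\tilde w(x)\le\varrho(s)\,e^{\ts K}
\big(\tilde v(x+2K)-\tilde v(x)\big),\qquad x\in\RR .\]
Sum over $x=y-K,y-2K,\ldots$, and use that $\tilde v$ is increasing. This
gives $w(y,s)\le2\varrho(s)\,v(y+K,s)$ for all $y$. Hence, for $s\ge0$,
\[w(K,0)\le2\varrho(s)\,\EE_{K,0}[v(Y(s)+K,s);T>s]\le2\varrho(s)\,v(2K,0).\]
Letting $s\to\infty$ gives $w(K,0)=0$, a contradiction.
\end{proof}

We now drop the normalization $\theta_-\le0\le\ts$. Let $\mathscr B_\lambda$
be the set of functions $f$ on $(0,\infty)$ such that $f/e_\lambda$ is a
difference of two increasing functions with values in $[0,1]$.

\begin{proposition}\label{prop:ratio}
Assume {\rm [A1--A3]}. Let $\lambda\in[\theta_-,\ts]$ and
$\Gamma_t:=U_{0,t}e_\lambda(K)$. There is a harmonic function $h$ with
$h(K,0)=1$ such that, for all $x>0$ and $s\in\RR$,
\[\lim_{t\to\infty}\ \sup_{f\in\mathscr B_\lambda}\
\frac{|U_{s,t}f(x)-h(x,s)\,U_{0,t}f(K)|}{\Gamma_t}=0 .\]
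It is positive for $x\ge K$, and $e^{-\ts x}h(x,s)$ is increasing. For all
$\delta>0$ and $t\ge\max(s,0)$,
\begin{equation}\label{eq:dom}
U_{s,t}e_\lambda(x)/\Gamma_t\le C_{s,\delta}\,e^{(\ts+\delta)x},
\end{equation}
and $h(x,s)$ obeys the same bound.
\end{proposition}

\begin{proof}
By \eqref{eq:tilt} we may assume $\lambda=0$. Then \eqref{eq:dom} follows
from (G) and Lemma \ref{lem:steps}(a). Let $t_j\to\infty$, let $f_j$ be
increasing with values in $[1,2]$, and put
$u_j(\cdot,s):=U_{s,t_j}f_j/\Gamma_{t_j}$, so that $1\le u_j(K,0)\le2$. By
Helly's theorem, every subsequence has a further subsequence along which
$u_j(x,k)$ converges for all $x$ and all integers $k$. By \eqref{eq:dom} and
dominated convergence, it then converges at all real times to a harmonic
function.

The limit is nonzero and increasing, and satisfies (H) and (G). By Lemma
\ref{lem:tilt} it belongs to $\HH_\infty$. By Theorem \ref{thm:unique},
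$\HH_\infty$ has exactly one element $h$ with $h(K,0)=1$. Hence
$u_j(x,s)-h(x,s)u_j(K,0)\to0$ along the whole sequence. Every element of
$\mathscr B_0$ is a difference of two functions of the type $f_j$, which
completes the proof.
\end{proof}

\section{Quasi-stationary distribution}\label{sec:qsd}

\subsection{The initial workload}
We write $\PP_\nu$ for the law of the system started at time $0$ with
$Q(0)$ distributed as $\nu$, independently of the future input.

\begin{theorem}\label{thm:left}
Assume {\rm [A1--A3]} and $\ts\ge0$.
\begin{itemize}
\item[(i)] For all $x>0$ and $s\in\RR$ the limit
\[h(x,s)=\lim_{t\to\infty}\frac{\PP_{x,s}(T>t)}{\PP_{K,0}(T>t)}\]
exists. It is harmonic and positive for $x\ge K$, and
$x^{-1}\log h(x,s)\to\ts$ as $x\to\infty$. Under $\PP^h_{x,s}$, a.s.\
$Q(n)\to\infty$ and $Q(n)=\Lambda'_{s,n}(\ts)+o(n)$.
\item[(ii)] Let $\nu$ satisfy $\int h(x,0)\,\nu(\dd x)>0$ and
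$\int e^{\theta x}\nu(\dd x)<\infty$ for some $\theta>\ts$. Let $\mu_L$ be
the probability law proportional to $h(x,0)\,\nu(\dd x)$. Then for every
$r\ge0$,
\[\lim_{t\to\infty}\sup_{A\in\FF_r,\,y\ge0}
\Big|\PP_\nu(A,\,Q(t)>y\,|\,T>t)
-\PP^h_{\mu_L}(A)\,\PP_{K,0}(Q(t)>y\,|\,T>t)\Big|=0 .\]
In particular, the conditional law of $Q(0)$ tends to $\mu_L$ in total
variation.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:ratio} with $\lambda:=\max(\theta_-,0)$. All the
functions $\one_{(y,\infty)}$, $y\ge0$, belong to $\mathscr B_\lambda$. We
claim that
\begin{equation}\label{eq:tight}
\liminf_{t\to\infty}\PP_{K,0}(T>t)/\Gamma_t>0 .
\end{equation}
This is trivial if $\lambda=0$, so let $\lambda=\theta_->0$ and put
$g_t:=\hat U_{-t,0}\,e_{-\theta_+}$. Use \eqref{eq:tilt} and (H) for $\hat X$
tilted by $-\theta_+$. They show that $e^{\theta_+y}g_t(y)$ is increasing
and that $e^{\lambda y}g_t(y)\le Ce^{-\ve y}g_t(K)$, uniformly in $t$. Hence
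$\int g_t\ge c\,g_t(K)\ge c\int e_\lambda g_t$. By \eqref{eq:dual} this reads
\[\int_0^\infty e^{-\theta_+x}\,\PP_{x,0}(T>t)\,\dd x
\ge c\int_0^\infty e^{-\theta_+x}\,U_{0,t}e_\lambda(x)\,\dd x .\]
Divide by $\Gamma_t$ and apply Proposition \ref{prop:ratio} on both sides.
Dominated convergence applies since $\ts<\theta_+$, and \eqref{eq:tight}
follows.

The proposition now gives, uniformly in $y\ge0$,
\begin{equation}\label{eq:fact}
\frac{\PP_{x,s}(Q(t)>y,\,T>t)}{\PP_{K,0}(T>t)}
=h(x,s)\,\PP_{K,0}(Q(t)>y\,|\,T>t)+o(1),
\end{equation}
and for large $t$ the left-hand side is at most
$C_{s,\delta}e^{(\ts+\delta)x}$. Taking $y=0$ gives the limit in (i). The
other claims in (i) follow from Proposition \ref{prop:ratio} and from Lemmas
\ref{lem:steps}(d) and \ref{lem:tilt}, applied under $\PP^\lambda$.

For (ii), apply the Markov property at time $r$ and then \eqref{eq:fact}
with $s=r$. Since $\EE_\nu e^{(\ts+\delta)Y(r)}<\infty$ for small $\delta$,
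dominated convergence gives, uniformly in $A$ and $y$,
\[\frac{\PP_\nu(A,\,Q(t)>y,\,T>t)}{\PP_{K,0}(T>t)}
=\EE_\nu[h(Y(r),r);A,\,T>r]\;\PP_{K,0}(Q(t)>y\,|\,T>t)+o(1).\]
Divide by the same relation for the sure event and $y=0$.
\end{proof}

Since $h$ is increasing, $\mu_L$ dominates $\nu$ in the likelihood ratio
order. For the initial workload, this confirms in general the stochastic
ordering observed in \cite{MPR}.

\subsection{The final workload}
The law of $Q(t)$ depends on the input just before $t$, so it need not
converge as $t\to\infty$. We therefore fix $t$ and move the starting time.
For stationary increments the two procedures are the same.

\begin{theorem}\label{thm:right}
Assume {\rm [A1--A3]} and $\tc>0$. There are absolutely continuous
probability laws $\mu_{R,t}$, $t\in\RR$, such that for every $x\ge K$,
\[\lim_{s\to-\infty}\PP_{x,s}(Q(t)\in\cdot\,|\,T>t)=\mu_{R,t}\]
weakly. They are quasi-stationary: if $s\le t$ and $Q(s)$ has law
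$\mu_{R,s}$, then $Q(t)$ given $\{T>t\}$ has law $\mu_{R,t}$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:ratio} to $\hat X$ with parameter $-\theta_+$.
This gives $\hat h$, $\hat\Gamma$ and the bound
$\hat h(y,-t)\le C_{t,\delta}e^{-(\tc-\delta)y}$. Let $\mu_{R,t}$ have
density proportional to $\eta(y):=\hat h(y,-t)$. Quasi-stationarity follows
from \eqref{eq:dual} and the harmonicity of $\hat h$.

Put $\lambda:=\max(\theta_-,0)<\tc$. Fix $y\ge0$ and let
\[m:=\int_y^\infty\eta\ \Big/\int_0^\infty e_\lambda\eta,\qquad
f:=\one_{(y,\infty)}-m\,e_\lambda,\]
so that $|f|\le e_\lambda$ and $\int f\eta=0$. Define
$u(\cdot,s):=U_{s,t}e_\lambda$ and
$\varphi(\cdot,s):=U_{s,t}f/u(\cdot,s)\in[-1,1]$. It suffices to show that
$\varphi(x,s)\to0$ as $s\to-\infty$. Indeed, this says that
$\PP_{x,s}(Q(t)>y,T>t)/u(x,s)\to m$, and we then divide by the case $y=0$.
By \eqref{eq:tilt}, the estimates of Section \ref{sec:har} apply to $u$
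after tilting by $\lambda$.

\smallskip
{\it Step 1: convergence in mean.} Let $g$ be $e_{-\theta_+}$ or the
indicator of a bounded interval, and let $f_0$ be $f$ or $e_\lambda$. By
\eqref{eq:dual}, Proposition \ref{prop:ratio} and dominated convergence,
\[\int g\,U_{s,t}f_0=\hat U_{0,-s}\,g(K)\int f_0\eta+o(\hat\Gamma_{-s}),
\qquad s\to-\infty .\]
Take first $g=e_{-\theta_+}$ and $f_0=e_\lambda$. By (H) we have
$u(z,s)\le Ce^{\gamma z}u(K,s)$, and so $\hat\Gamma_{-s}=O(u(K,s))$. Next
take $f_0=f$. We find that the integral of $U_{s,t}f/u(K,s)$ over any
bounded interval tends to $0$. This function is a difference of two
increasing functions that are locally bounded uniformly in $s$. By Helly's
theorem it tends to $0$ locally in $L^1$. As $u$ is increasing,
\begin{equation}\label{eq:L1}
\lim_{s\to-\infty}\int_K^R|\varphi(z,s)|\,\dd z=0\quad\text{for every }R>K .
\end{equation}

{\it Step 2: convergence at a point.} Under $\PP^u_{x,s}$, the sequence
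$\varphi_k:=\varphi(Y_k,k)$ is a martingale bounded by $1$, so
$\sum_k\EE^u(\varphi_{k+1}-\varphi_k)^2\le1$. Let
$K_2:=\max(K_{l/2},K+\sup_k|z_k|)$, with $K_{l/2}$ from Lemma
\ref{lem:steps}(c). Fix $n$, $R$ and $\delta>0$, and let $-s$ be large. By
Lemma \ref{lem:steps}(d) and (H), some integer $k\in[s,s+n]$ satisfies
\[\EE^u_{x,s}(\varphi_{k+1}-\varphi_k)^2+\PP^u_{x,s}(Y_k\le K_2)\le C/n .\]
On $\{K_2<Y_k\le R\}$, \eqref{eq:L1} shows that
$|\varphi(Y_k+z,k+1)|\le\delta$ on a subset of $B_k$ of measure at least
$l/2$. On this event Lemma \ref{lem:steps}(c) gives
\[\EE^u[(\varphi_{k+1}-\varphi_k)^2\,|\,\FF_k]
\ge c\,\big((|\varphi_k|-\delta)^+\big)^2.\]
Therefore
\[|\varphi(x,s)|\le\EE^u_{x,s}|\varphi_k|
\le\delta+Cn^{-1/2}+\PP^u_{x,s}(Y_k>R).\]
By (H), Lemma \ref{lem:steps}(a) and [A1], the last term is at most
$C_{n,x}e^{-\ve R}$, uniformly in $s$. Let $s\to-\infty$, then $R\to\infty$,
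then $n\to\infty$ and $\delta\to0$.
\end{proof}

\subsection{Stationary ergodic environment}
Let $(S_t)_{t\in\RR}$ be a measurable, measure-preserving and ergodic flow
on a probability space $(\Omega,{\bf P})$ of environments. Given $\omega$,
the input has law $\PP^\omega$, depending measurably on $\omega$, and
$\PP^{S_t\omega}$ is the law of $X(t+\cdot)-X(t)$ under $\PP^\omega$. The
stationary workload at time $0$ is $\sup_{r\le0}X(r,0)$; let $\pi^\omega$ be
its law under $\PP^\omega$. Put
$\Psi(\theta):={\bf E}\,\Lambda^\omega_{0,1}(\theta)$.

\begin{theorem}\label{thm:erg}
Suppose that {\rm [A1--A3]} hold for every $\omega$, with constants that do
not depend on $\omega$. Suppose also that the minimizer $\ts$ of $\Psi$ on
$I$ is positive. Let $h^\omega$ and $\mu_R^\omega:=\mu^\omega_{R,0}$ be given
by Theorems \ref{thm:left} and \ref{thm:right}, and let $\mu_L^\omega$ be the
probability law proportional to $h^\omega(x,0)\,\pi^\omega(\dd x)$.
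\begin{itemize}
\item[(i)] For almost every $\omega$ these objects are well defined, and
$\PP^\omega_{\pi^\omega}(Q(0)\in\cdot\,|\,T>t)\to\mu_L^\omega$ in total
variation. Moreover $t^{-1}\log\PP^\omega_{\pi^\omega}(T>t)\to\Psi(\ts)<0$.
\item[(ii)] As $t\to\infty$, in ${\bf P}$-probability,
\[\sup_{A,\,y}\Big|\PP^\omega_{\pi^\omega}(Q(0)\in A,\,Q(t)>y\,|\,T>t)
-\mu_L^\omega(A)\,\mu_R^{S_t\omega}((y,\infty))\Big|\to0,\]
where $A$ ranges over the Borel sets and $y\ge0$.
\end{itemize}
\end{theorem}

\begin{proof}
By [A1], $\Lambda^\omega_{0,t}(\theta)$ differs from
$\int_0^t\Lambda_{0,1}^{S_r\omega}(\theta)\,\dd r$ by a bounded amount. By
the ergodic theorem and convexity, a.s.\ $\Lambda_{0,t}/t$ and
$\Lambda_{-t,0}/t$ converge to $\Psi$ on $I$, and so do their derivatives.
Hence both critical parameters equal the minimizer of $\Psi$.

Convexity and $\Lambda_{0,1}(0)=0$ give $\Psi(\theta)\le\theta\Psi'(\theta)$.
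Taking $\theta$ slightly below $\ts$ shows that $\Psi(\ts)<0$. Now take
$\theta>\ts$ in $I$ with $\Psi(\theta)<0$. Doob's maximal inequality on each
unit interval gives
\[\int e^{\theta x}\,\pi^\omega(\dd x)
\le C\sum_{k\ge0}e^{\Lambda_{-k,0}(\theta)}<\infty\qquad\text{a.s.}\]
By [A2], $\pi^\omega$ has unbounded support, so
$\int h^\omega(x,0)\,\pi^\omega(\dd x)>0$. Thus Theorem \ref{thm:left}(ii)
applies with $\nu=\pi^\omega$, and gives the convergence in total variation.

For the decay rate, Markov's inequality gives
$\PP^\omega_{\pi^\omega}(T>t)\le
e^{\Lambda_{0,t}(\ts)}\int e^{\ts x}\pi^\omega(\dd x)$. Conversely, tilt by
$\theta$ slightly above $\ts$. Then $T=\infty$ with positive probability, as
in \eqref{eq:surv}, and $X(0,t)/t\to\Psi'(\theta)$ in probability. So the
lower limit of the rate is at least $\Psi(\theta)-\theta\Psi'(\theta)$.
Letting $\theta\downarrow\ts$ completes the proof of (i).

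For (ii), put
\[d_t(\omega):=\sup_{y\ge0}\big|\PP^\omega_{K,-t}(Q(0)>y\,|\,T>0)
-\mu_R^\omega((y,\infty))\big|.\]
By Theorem \ref{thm:left}(ii), the supremum in (ii) is a.s.\ at most
$d_t(S_t\omega)+o(1)$. By Theorem \ref{thm:right} and the continuity of
$\mu_R^\omega$, we have $d_t\to0$ a.s. Since $S_t$ preserves ${\bf P}$,
$d_t(S_t\omega)\to0$ in probability.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}
{\it L\'evy input.} Suppose that the Laplace exponent $\psi$ attains its
minimum at a point $\ts>0$ in the interior of its domain, and that [A3]
holds. Theorem \ref{thm:erg} with a trivial environment gives
\eqref{eq:mpr}, for two-sided jumps and without analytic continuation. If
there are no negative jumps, then $xe^{\ts x-\psi(\ts)s}$ is harmonic. After
tilting by $\max(\theta_-,0)$ it satisfies the hypotheses of Lemma
\ref{lem:tilt}, so it is a multiple of $h$. Thus $\mu_L$ is proportional to
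$xe^{\ts x}\pi(\dd x)$, as found in \cite{MPR}.
\end{example}

\begin{example}
{\it The $M_t/G/1$ queue with variable speed.} Customers arrive at rate
$\alpha(t)$ and are served at speed $\beta(t)$, where $\alpha$ and $\beta$
are any measurable functions bounded away from $0$ and $\infty$. Suppose
that the service requirement has a nonzero absolutely continuous part.
Suppose also that its moment generating function $m$ is finite near $0$,
with $m'$ unbounded on the interior of its domain. Then
\[\Lambda_{s,t}(\theta)=\int_s^t\big(\alpha(r)(m(\theta)-1)
-\theta\beta(r)\big)\,\dd r .\]
Since $m'$ takes every positive value, [A1] and [A2] hold. Considering
exactly two arrivals in a unit interval gives [A3]. The critical parameters
solve
\[m'(\ts)=\limsup_{t\to\infty}\frac{\int_0^t\beta}{\int_0^t\alpha},\qquad
m'(\tc)=\liminf_{t\to\infty}\frac{\int_{-t}^0\beta}{\int_{-t}^0\alpha}.\]
Arbitrarily long periods of overload are allowed. If $(\alpha,\beta)$ is a
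stationary ergodic process with deterministic bounds, Theorem \ref{thm:erg}
applies under the usual stability condition
$m'(0)\,{\bf E}\alpha(0)<{\bf E}\beta(0)$. If $(\alpha,\beta)$ has period
$P$ and the queue is stable, Theorems \ref{thm:left} and \ref{thm:right}
give \eqref{eq:mpr} along $t=r+nP$ for every phase $r$, with
$\mu_R=\mu_{R,r}$.
\end{example}

\begin{example}
{\it Moving boundaries.} Let $Z$ be a centered L\'evy process satisfying
[A3], with Laplace exponent $\psi$ finite on an open interval $I'\ni0$. Let
$g$ be continuous, with $g(0)=0$ and uniformly bounded oscillation on unit
intervals. Suppose that all increments $g(k+1)-g(k)$ lie in a compact subset
of $\psi'(I')$. Then $X=Z-g$ satisfies [A1--A3], and
$\psi'(\ts)=\limsup_{t\to\infty}g(t)/t$. If this limit is nonnegative,
Theorem \ref{thm:left} shows that for $x\ge K$ the process $x+Z$,
conditioned to stay above $g$ up to time $t$, converges as $t\to\infty$. For
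instance, $g$ may be a frozen path of a centered random walk, linearly
interpolated, whose steps lie in such a compact set.
\end{example}

\begin{example}
{\it Assumption {\rm [A2]} cannot be dropped.} Let $X$ be a standard
Brownian motion with drift $-1$, plus independent jumps. For each $j\ge1$,
jumps of size $n_j$ occur at rate $e^{-n_j/4}$ during the time interval
$I_j$, where $I_j=[0,1]$ for odd $j$ and $I_j=[1,2]$ for even $j$. Let $n_j$
increase so fast that $C_j:=\exp(\sum_{i<j}e^{n_i})=o(e^{n_j/4})$. Then [A1]
holds with $I=(-1,1/8)$, and [A3] holds.

Consider survival up to time $n_j$. Without jumps of size $n_j$ or more, its
probability is at most $e^xC_je^{-n_j/2}=o(e^{-n_j/4})$, by the exponential
Markov inequality. Two jumps of size $n_j$, or one larger jump, also have
probability $o(e^{-n_j/4})$. A single jump of size $n_j$ before $T$ keeps the
system busy until time $n_j$ with probability tending to $1/2$. Hence
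\[\PP_{x,0}(T>n_j)\sim\tfrac12\,e^{-n_j/4}\int_{I_j}\PP_{x,0}(T>r)\,\dd r .\]
For $x=1$ the integrals over $[0,1]$ and $[1,2]$ differ, while both tend to
$1$ as $x\to\infty$. So for large $x$ the ratio
$\PP_{1,0}(T>t)/\PP_{x,0}(T>t)$ has no limit, although the input is
light-tailed and is Brownian after time $2$.
\end{example}

\begin{example}
{\it Assumption {\rm [A3]} cannot be dropped.} The stable $M/D/1$ queue with
unit service times satisfies [A1] and [A2]. Here $\PP_{x,0}(T>t)$ changes
only at times $t\in x+\mathbb Z$. If $\PP_{x,0}(T>t)/\PP_{x+1/2,0}(T>t)$ had
a finite positive limit, the relative size of these changes would tend to
$0$. This contradicts the exponential decay of $\PP_{x,0}(T>t)$.
\end{example}

\end{document}
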